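# Causal Order Discovery in Arbitrarily Noisy Quantum Networks against Limited Observers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known polynomial algorithms for finding the causal order of a black-box quantum process need a low Kraus rank, or an order that is visible in pairwise correlations. Bai et al. proposed to drop these conditions by asking only that the announced order withstand an observer with limited resources. We determine when this can be done. Suppose we know which input and output form each of the $n$ teeth of a quantum comb, but not the order of the teeth. For any given $q$-query observer, $O(n^4q^3\varepsilon^{-2}\log n)$ queries suffice to announce an order that the observer refutes with probability at most $\varepsilon$ above its false-alarm rate. The bound does not depend on the dimensions, the Kraus rank or the memory of the comb. The observer may be coherent and adaptive, and may choose its experiment after hearing the order. Its false-alarm rate must hold for devices that keep a memory between uses. For other families of candidate orders, the cost is bounded by a combinatorial dimension, and this bound is tight up to polynomial factors once a control input is added. The restrictions are necessary. Exponentially many queries can be needed if the pairing of inputs and outputs is unknown, or if the false-alarm rate holds only for memoryless devices. Polynomial running time is impossible in general if quantum-secure pseudorandom generators exist. It becomes possible, for memoryless devices with known pairing, when the observer is efficient and must refute an order by sending a signal against it.

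## I. Introduction

The users of a quantum network see its inputs and outputs, but seldom its wiring. To learn which transmissions are possible, they must infer from experiments the order in which the network receives and releases systems. They must do so in the presence of noise, and independent noise on each wire typically makes the Kraus rank of the process exponential in the number of wires.

Quantum causal discovery was formulated in Ref. [3], and problems with few systems were studied in Refs. [4–6]. For many systems, Ref. [7] works from a full classical description of the process. Bai, Wu, Zhu, Hayashi and Chiribella [1, 2] introduced the black-box problem for quantum combs. Their bounds are polynomial when the Kraus rank is low or when pairwise observations reveal the order. For the remaining combs, they suggested a change of criterion in the spirit of PAC learning. An order should count as correct if an observer with limited knowledge and resources cannot tell the process from one that has this order [1, Discussion]. They left the framework and the algorithms open.

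The difficulty is that the observer hears the announced order before designing its experiment. With $n$ teeth, it holds $n!$ different experiments. Copies of a state can be reused for exponentially many tests [8], but adaptive queries to a channel in general cannot. Moreover, a successful refutation says that the order is wrong without saying where.

In this article, we give a framework for limited observers and settle when discovery is possible within it. Our main result is that, when the teeth are known, **finding an order that withstands an observer costs only polynomially more queries than the observer uses** (Theorems 1 and 2). The network only needs to have some fixed order. It may be arbitrarily noisy and correlated from one use to the next. The observer's test must be valid for such networks too. We also give a polynomial-time algorithm for observers that refute an order by signalling (Theorem 3). We then show that the answer turns negative if the pairing is unknown, as it is in Ref. [1], if the test is valid only for memoryless devices, or, under a standard cryptographic assumption, if polynomial time is required (Theorems 4–6). The last two results use a network that can prove every false order false while concealing the true one.

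Several ingredients come from earlier work. Building a sequential device from no-signalling conditions by Uhlmann's theorem goes back to Refs. [9, 10], and is used for Choi states in Ref. [1]. Charging errors to information gain, and then removing the prior by a minimax argument, is a technique from online learning [11, 12]. Our dimension is modelled on Angluin's approximate fingerprints [13]. Kalai and Raz [14] use the related fact that a prover who beats the soundness of an interactive proof must signal from later messages to earlier ones. Our hardness construction uses witness indistinguishability [15], Naor's commitments [16], and a variant of the locks of Kilian, Petrank and Tardos [17].

## II. Preliminaries

A process has finite-dimensional inputs $A=A_1\cdots A_n$ and finite-dimensional outputs $B$. An *order* $h$ is a total order on all these wires. The set $\mathsf{Comb}[h]$ consists of the channels that can be realized by a device that receives the inputs and releases the outputs in the order $h$ [18].

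The true order belongs to a known family $\mathsf H$ with $|\mathsf H|\ge2$, and the announced order must belong to $\mathsf H$ as well. Two kinds of family will recur.

* The *free family* $\mathsf H_{\rm free}$ contains all alternating orders $A_{\sigma(1)},B_{\pi(1)},\dots,A_{\sigma(n)},B_{\pi(n)}$. This is the family of Ref. [1].
* In a *block family*, the wires are divided into $b$ blocks with known internal orders, and the order of the blocks is unknown. The first and last blocks may be prescribed. A comb whose teeth $(A_i,B_i)$ are known has $b=n$.

We do not assume that different uses of the process are independent.

**Definition 1.** A *network* consists of an initial state of a hidden system $E_0$ and channels $\mathcal N_t:AE_{t-1}\to BE_t$, one for each use. It *has order* $h$ if every $\mathcal N_t$ can be realized by a device that starts with $E_{t-1}$, handles the wires in the order $h$, and ends with $E_t$. It is *memoryless* if it applies one fixed channel $\mathcal C:A\to B$ at every use.

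An *experiment* with $q$ uses, or queries, is a quantum circuit that calls the network $q$ times and ends with a classical outcome. In each call it supplies all the inputs and then receives all the outputs. Its operations between calls are arbitrary.

We use three standard facts. Write $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$ and $d_H(P,Q)^2=\sum_y(\sqrt{P(y)}-\sqrt{Q(y)})^2$.

1. For fixed $q$, the $q$-use networks of order $h$ form a compact convex set $\mathsf{Net}_q[h]$ of Choi operators. So do the $q$-use experiments with a fixed finite outcome set. Outcome probabilities are bilinear in the two [18, 19].
2. If pure states $\phi,\phi'$ on $XY$ have marginals $\rho,\rho'$ on $X$, some unitary $W$ on $Y$ satisfies $\|W\phi-\phi'\|^2=2-2F(\rho,\rho')$ [20].
3. For any states $\rho,\rho'$, some measurement has outcome distributions $P,P'$ with $d_H(P,P')^2=2-2F(\rho,\rho')$ [21].

**Definition 2.** A *$q$-use observer* assigns to every $h\in\mathsf H$ a $q$-use experiment that accepts or rejects. It has *level* $\alpha$ if, for every $h$, this experiment rejects each network of order $h$ with probability at most $\alpha$.

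Thus $\alpha$ is the false-alarm rate. Requiring it for networks with memory is the analogue of closing the memory loophole in a Bell test [22]. A *learner* queries the network and announces an order. The observer then tests this order on the next $q$ uses.

The following distance accounts for all $q$-use observers at once.

**Definition 3.** For a network $\mathcal N$ and an order $h$,
$$\Delta_q(\mathcal N,h):=\min_{\mathcal D\in\mathsf{Net}_q[h]}\ \max_{\mathcal O}\ \big(\Pr[\mathcal O^{\mathcal N}=1]-\Pr[\mathcal O^{\mathcal D}=1]\big),$$
where $\mathcal O$ ranges over $q$-use experiments with a binary outcome.

A $q$-use observer of level $\alpha$ rejects $h$ on $\mathcal N$ with probability at most $\alpha+\Delta_q(\mathcal N,h)$.

## III. Causal order discovery for general networks

We first turn an arbitrary refutation into evidence against a single no-signalling condition.

A *constraint* is a pair $(A_i,S)$ of an input and a set of outputs. An order $g$ *obeys* it if $A_i$ comes after all of $S$ in $g$. Given $h$, number the inputs as they appear in $h$, and let $S_k$ be the set of outputs that precede the $k$-th one. The *constraints of $h$* are $c_k(h):=(A_k,S_k)$ for $k=1,\dots,n$.

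**Lemma 1.** For every network $\mathcal N$ and order $h$, there are an index $k$ and a $q$-use experiment with outcome $(z,y)$, where $z$ is a fair bit tossed by the experiment, such that:

1. on every network whose order obeys $c_k(h)$, the value $y$ is independent of $z$;
2. on $\mathcal N$, the distributions $P_0,P_1$ of $y$ given $z=0,1$ satisfy $d_H(P_0,P_1)\ge\Delta_q(\mathcal N,h)/(nq)$.

The experiment runs the best observer up to one of its queries. It then replaces the later inputs by blank states, and lets $z$ decide whether $A_k$ is replaced too. The proof is in Appendix A.

Evidence against a constraint is informative only if we gave that constraint a fair chance of holding. We should therefore announce an order whose constraints are *each* plausible, however unlikely the order is as a whole.

**Definition 4.** The *fingerprint dimension* $\Gamma=\Gamma(\mathsf H)$ is defined by
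$$\frac1\Gamma:=\min_\mu\ \max_{h\in\mathsf H}\ \min_k\ \Pr_{g\sim\mu}\,[\,g\text{ obeys }c_k(h)\,],$$
where $\mu$ ranges over probability distributions on $\mathsf H$. An order $h$ is *plausible for $\mu$* if each of its constraints is obeyed with probability at least $1/\Gamma$.

**Proposition 1.** A block family with $b$ blocks has $\Gamma\le b$. The family of alternating orders with a prescribed order of the outputs has $\Gamma\le n^2$.

*Proof.* For a block family, build $h$ from the end. If $U$ is the set of blocks not yet placed, put last among them the block that is most likely, under $\mu$, to be last among $U$. This event has probability at least $1/b$. When it occurs, $g$ obeys the constraints of all inputs in that block. The rule respects prescribed first and last blocks.

For the second family, the probabilities that input $i$ lies in tooth $k$ form a doubly stochastic matrix. By the theorems of Birkhoff and Carathéodory, it is a mixture of at most $n^2$ permutation matrices. One of these has weight at least $1/n^2$. Take it as $h$. An order that puts an input in the same tooth as $h$ does obeys that input's constraint. ∎

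We now model limited knowledge. A *prior* consists of a distribution $p(g,j)$ on $\mathsf H\times\{1,\dots,M\}$ and networks $\mathcal N_{g,j}$ of order $g$. A pair $(G,J)$ is drawn from $p$, and the network is $\mathcal N_{G,J}$. Both parties know the prior. Only the observer is told $J$, which represents $\log_2M$ bits of inside information. Any probability distribution over combs with orders in $\mathsf H$ is covered, since a network can draw a comb once and remember it.

After an experiment, we condition $p$ and the hidden states of the $\mathcal N_{g,j}$ on the outcome. The result is again a prior. Write
$$\mathcal N_j:=\sum_g p(g\mid j)\,\mathcal N_{g,j}$$
for the network as seen by an observer who knows $J=j$ and all outcomes so far.

> **Algorithm 1.** Causal order discovery with a prior
>
> **Input:** black-box access to the network, the prior, $q$, $\varepsilon$.
> **Output:** an order in $\mathsf H$.
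>
> 1. Set $T=\lceil 8n^2q^2(\Gamma+M)\varepsilon^{-2}\ln(M|\mathsf H|)\rceil$. Draw $s$ uniformly from $\{0,\dots,T-1\}$.
> 2. Repeat $s$ times:
>    * Let $h$ be a plausible order for the current distribution of $G$.
>    * For each $j$ of positive probability, take the experiment of Lemma 1 for $\mathcal N_j$ and $h$.
>    * Run the one whose outcome has the largest mutual information with $(G,J)$, and condition the prior on that outcome.
> 3. Output a plausible order for the current distribution of $G$.

Plausible orders are chosen by a fixed rule. The guarantee is the following, with proof in Appendix A.

**Theorem 1.** For every family $\mathsf H$ and every prior, Algorithm 1 makes at most
$$K=8\,n^2q^3\,(\Gamma+M)\,\varepsilon^{-2}\ln(M|\mathsf H|)\tag{1}$$
queries and outputs an order $h$ with
$$\mathbb E\,\big[\Delta_q(\mathcal N_J,h)\big]\le\varepsilon .$$
Here $\mathcal N_J$ is conditioned on all of the learner's outcomes.

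The order thus withstands *every* $q$-use observer who knows the prior, the learner's data and $J$, whatever its computing power. If the observers are fixed in advance instead, no prior is needed.

**Theorem 2.** Let $\mathcal O_1,\dots,\mathcal O_M$ be $q$-use observers of level $\alpha$. There is a learner that makes at most $K$ queries, with $K$ as in Eq. (1), and has the following property. For every network with an order in $\mathsf H$ and every $j$, the observer $\mathcal O_j$ rejects the announced order with probability at most $\alpha+\varepsilon$.

For one observer and $n$ known teeth, Proposition 1 gives
$$K=O(n^4q^3\varepsilon^{-2}\log n).$$
Neither theorem involves a dimension, a Kraus rank or a minimum signalling strength. Both bound queries only. The measurements of Lemma 1 may be hard to implement, and the learner of Theorem 2 comes from a minimax argument.

Theorem 2 reduces discovery to verification, for any class of channels and any notion of error.

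**Corollary 1.** Let $\mathsf F$ be a set of channels with orders in $\mathsf H$, and fix any meaning of "$\mathcal C$ is far from $\mathsf{Comb}[h]$". Suppose a $q$-use observer of level $1/10$ rejects $h$ with probability at least $9/10$ whenever $\mathcal C\in\mathsf F$ is far from $\mathsf{Comb}[h]$. Then, for every $\mathcal C\in\mathsf F$, $O(n^2q^3\,\Gamma\log|\mathsf H|)$ queries find an $h$ that is not far, with probability at least $7/9$.

*Proof.* Apply Theorem 2 with $\varepsilon=1/10$. It gives $\frac9{10}\Pr[\text{far}]\le\frac2{10}$. ∎

The theorem also helps when no order is promised. Suppose a level-$\alpha$ observer rejects each $h\in\mathsf H$ on a channel $\mathcal C$ with probability at least $\beta$. Run the learner and then the observer. This single test uses at most $K+q$ queries. It rejects $\mathcal C$ with probability at least $\beta$, and rejects every network with an order in $\mathsf H$ with probability at most $\alpha+\varepsilon$. With known teeth, all $n!$ orders are thus excluded together at polynomial cost.

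## IV. Causal order discovery against restricted observers

For two natural kinds of observer, simpler algorithms exist. In this section the network is a memoryless channel $\mathcal C$, of arbitrary Kraus rank, with an order in $\mathsf H$.

### A. Predetermined observations

Suppose that $M$ observers all run the same $q$-use experiment, and that only their verdicts depend on $h$. This covers observations drawn from a fixed distribution, as mentioned in Ref. [1]. Here any family is allowed, and the level $\alpha$ only needs to hold for memoryless networks.

Repeat the experiment $\lceil2\varepsilon^{-2}\ln(2M|\mathsf H|/\kappa)\rceil$ times. By Hoeffding's inequality, with probability at least $1-\kappa$ the data give all $M|\mathsf H|$ rejection probabilities to within $\varepsilon/2$. Announce the order whose largest estimate is smallest. Comparison with the true order shows that each observer rejects it with probability at most $\alpha+\varepsilon$.

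### B. Observers that send a signal

The most direct way to refute an order is to communicate against it. Given $h$, a *signalling observer* makes at most $q-1$ preliminary queries. It then picks an index $k$ and prepares a state of $A$ and a register $R$. A fair bit $z$ is encoded by a channel acting only on $A_k,\dots,A_n$, numbered as in $h$. After $\mathcal C$ is applied, the observer guesses $z$ from $R$ and $S_k$. Let $p(h)$ be its success probability. If $\mathcal C\in\mathsf{Comb}[h]$, then $p(h)=1/2$.

For $j=0,\dots,n$, let $p_j(h)$ be the success probability when every input $A_i$ with $i\ge k$ and $i>j$ is replaced by a blank state after the encoding.

> **Algorithm 2.** Causal order discovery against a signalling observer
>
> **Input:** black-box access to $\mathcal C$, the observer, $b$ blocks, $\varepsilon$, $\kappa$.
> **Output:** an order of the blocks.
>
> 1. Give every block a counter equal to $0$.
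> 2. Repeat at most $b^2$ times:
>    * Let $h$ list the blocks by decreasing counter, with ties broken arbitrarily.
>    * Estimate each $p_j(h)$ by its frequency $\hat p_j$ in $\lceil8n^2\varepsilon^{-2}\ln(2(n+1)b^2/\kappa)\rceil$ runs.
>    * If $\hat p_j-\hat p_{j-1}>\varepsilon/(2n)$ for some $j$, add $1$ to the counter of the block containing one such $A_j$. Otherwise output $h$ and stop.

**Theorem 3.** Let $\mathsf H$ contain all orderings of $b$ known blocks, and let $\mathcal C$ have an order in $\mathsf H$. With probability at least $1-\kappa$, Algorithm 2 outputs an order $h$ with $p(h)\le1/2+\varepsilon$. It runs the observer $O(b^2n^3\varepsilon^{-2}\log(bn/\kappa))$ times. If the observer runs in polynomial time, so does the algorithm.

The proof is in Appendix B.

## V. Limitations of causal order discovery

Every channel in this section is *classical*: it measures all its inputs in the computational basis and prepares basis states. The lower bounds nevertheless hold for arbitrary quantum learners. Proofs are in Appendices C and D.

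### A. Observers with more knowledge

Ref. [1] asks for a comb of the announced order whose Choi state is close to that of the process in trace norm. Without a condition such as low rank, this goal is out of reach. Related lower bounds for channel testing appear in Ref. [23].

**Proposition 2.** Consider combs with $n=4m$ qubit teeth. Suppose a learner outputs, with probability at least $2/3$, an alternating order $h$ such that $\|C-D\|_1<1$ for the Choi state $D$ of some channel in $\mathsf{Comb}[h]$. Then it needs $\Omega(2^{n/8})$ queries, even if the teeth are known.

The dependence on inside information in Eq. (1) is also essentially right.

**Proposition 3.** For two qubit teeth preceded by a control input with $M$ values, there are $M$ single-use observers of level $1/2$ for which any learner satisfying the conclusion of Theorem 2 with $\varepsilon=1/8$ needs at least $M/4$ queries.

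### B. Families of large fingerprint dimension

Let $\mathsf H^+$ be obtained from $\mathsf H$ by placing an extra control input before all other wires. The control holds the description of a constraint. Every order obeys the one new constraint, so $\Gamma(\mathsf H^+)=\Gamma(\mathsf H)$.

**Theorem 4.** Let $\mathsf H$ be any family of orders on qubit wires. There are classical channels with orders in $\mathsf H^+$, and a single-use observer of level $1/2$, with the following property. Every learner with $K$ queries is rejected, on one of these channels, with probability at least $1-(K+1)/\Gamma(\mathsf H)$.

Together with Theorem 2, this characterizes the families with a control input and qubit wires otherwise. Discovery against every polynomial-query observer takes polynomially many queries if and only if $\Gamma$ is polynomial in the number of wires.

For the free family the answer is negative, even without a control input.

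**Theorem 5.** Let $m$ be even and $n=7m/2-1$. There are classical channels with $n$ qubit teeth, orders in $\mathsf H_{\rm free}$ and polynomial-size circuits, and a polynomial-time single-use observer of level $1/2$, with the following property. Every learner with $K$ queries is rejected, on one of these channels, with probability at least $1-(K+1)/\binom m{m/2}$.

The order of the inputs is the same in all these channels. Knowing it therefore does not help, whereas knowing the order of the outputs does, by Proposition 1.

### C. Running time and memoryless tests

Let $\mathsf H_m$ be the block family with a known first tooth, a known last tooth, and $m$ teeth between them in an unknown order $\pi$. Each wire has $\mathrm{poly}(m)$ qubits. Theorem 2 gives a polynomial query bound for this family.

**Theorem 6.** In each of the following two cases, for $m\ge5$, there are classical channels with orders in $\mathsf H_m$ and a polynomial-time observer that rejects every order other than $\pi$ with probability at least $31/32$.

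**(a)** Assume that a pseudorandom generator secure against quantum polynomial time exists. The channels have polynomial-size circuits, and the observer makes one query and has level $29/32$. For uniformly random $\pi$, every quantum polynomial-time learner outputs $\pi$ with negligible probability.

**(b)** With no computational assumption, the observer makes $O(m\log m)$ queries and has level $29/32$ *with respect to memoryless networks*. For a suitable distribution over the channels, every learner with $K$ queries outputs $\pi$ with probability at most $(K+1)/m!+O(K^2m^42^{-m})$.

Part (a) shows that Theorem 2 cannot be made time-efficient in general. Part (b) shows that it fails if Definition 2 is weakened to memoryless networks.

## VI. Discussion

The proposal of Ref. [1] has a precise range of validity. When the teeth are known, limiting the observer's queries and knowledge removes every assumption on noise and dimension, provided its test allows for memory between uses. When the pairing is unknown, predetermined observations can still be handled. But one efficient query chosen after the announcement can force exponentially many queries on the learner.

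Theorems 3 and 6(a) separate two operational meanings of causal order. With known teeth, one can efficiently find an order against which a given efficient observer cannot signal. Under the cryptographic assumption, one cannot efficiently find an order that a given efficient observer cannot refute.

We do not claim that the exponents in Eq. (1) are optimal. In particular, we do not know whether $q^3$ can be replaced by $q$. We have also kept the access model of Ref. [1], in which all inputs of one use are supplied together. Experiments that feed an output into a later input of the same use are not treated here.

## Appendix A: Proofs of Theorems 1 and 2

**Proof of Lemma 1.** Let $\Delta=\Delta_q(\mathcal N,h)$. By Fact 1 and the minimax theorem, there is a single experiment $\mathcal O$ such that
$$\Pr[\mathcal O^{\mathcal N}=1]-\Pr[\mathcal O^{\mathcal D}=1]\ge\Delta\qquad\text{for all }\mathcal D\in\mathsf{Net}_q[h].\tag{A1}$$

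Purify both $\mathcal N$ and $\mathcal O$. The network now starts in a pure state, and its $t$-th use is an isometry $V_t$. The experiment keeps a register $R$, applies isometries between uses, and measures at the end. Let $\psi_t$ be the state of $ARE_{t-1}$ just before use $t$.

Number the inputs as in $h$, and fix a blank state $|0\rangle$ for each. For $k=0,\dots,n$, obtain a pure state $\phi_{t,k}$ on $ARBE_t$ from $\psi_t$ in three steps:

1. Add blank registers $\tilde A_1,\dots,\tilde A_n$.
2. Swap $A_i$ with $\tilde A_i$ for all $i\le k$.
3. Apply $V_t$ to $\tilde AE_{t-1}$.

In particular, $\phi_{t,n}=V_t\psi_t\otimes|0\rangle_A$.

For $k\ge1$, divide the registers into
$$X_k=R\,A_{k+1}\cdots A_n\,S_k,\qquad Y_k=A_1\cdots A_k\,(B\setminus S_k)\,E_t .$$
Let $\rho^0_{t,k}$ and $\rho^1_{t,k}$ be the marginals of $\phi_{t,k-1}$ and $\phi_{t,k}$ on $X_k$. Put $\delta_{t,k}^2=2-2F(\rho^0_{t,k},\rho^1_{t,k})$. By Fact 2, there is a unitary $W_{t,k}$ on $Y_k$ with
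$$\|W_{t,k}\phi_{t,k-1}-\phi_{t,k}\|=\delta_{t,k}.\tag{A2}$$

Define a network $\mathcal D$ with the same initial state as $\mathcal N$. At the start of use $t$, it applies $V_t$ to blank inputs and its memory. It then goes through the wires in the order $h$. It releases each output when its turn comes, and applies $W_{t,k}$ when it receives $A_k$. This is possible because at that moment it holds all of $Y_k$. At the end of the use, it keeps $E_t$ and sets the registers $A$ aside for good. By construction, $\mathcal D\in\mathsf{Net}_q[h]$.

Run $\mathcal O$ on $\mathcal D$, and compare its state with the reference sequence
$$\phi_{1,0},\dots,\phi_{1,n},\ \phi_{2,0},\dots,\phi_{q,n},$$
in which the registers set aside are blank. The isometries of $\mathcal O$ and the maps $V_t$ take $\phi_{t,n}$ exactly to $\phi_{t+1,0}$. By Eq. (A2), each $W_{t,k}$ adds at most $\delta_{t,k}$ to the distance in norm. The final states of $\mathcal O^{\mathcal D}$ and $\mathcal O^{\mathcal N}$, with blank registers appended to the latter, are therefore within $\sum_{t,k}\delta_{t,k}$ in norm. Their outcome probabilities differ by at most this amount. By Eq. (A1), some pair $(t,k)$ has
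$$\delta_{t,k}\ge\Delta/(nq).$$

The required experiment runs the purified $\mathcal O$ until just before use $t$, and tosses $z$. It feeds $A_1,\dots,A_{k-1}$ to the network, and feeds blanks in place of $A_{k+1},\dots,A_n$. It feeds $A_k$ if $z=1$, and a blank in its place if $z=0$. It then measures $X_k$ with the measurement of Fact 3 for $\rho^0_{t,k}$ and $\rho^1_{t,k}$, obtaining $y$. Any remaining uses are made with blank inputs and ignored.

On $\mathcal N$, the state of $X_k$ is $\rho^z_{t,k}$, which proves property 2. A network whose order obeys $(A_k,S_k)$ releases all of $S_k$ before it receives $A_k$. The state of $X_k$ then does not depend on $z$, which proves property 1. ∎

**Lemma 2.** Fix a prior and an order $h$ that is plausible for the distribution of $G$. Let $p_j=\Pr[J=j]$. Let $I_j$ be the mutual information, in nats, between $(G,J)$ and the outcome of the experiment of Lemma 1 for $\mathcal N_j$ and $h$. Then
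$$\sum_jp_j\,\Delta_q(\mathcal N_j,h)^2\le8n^2q^2(\Gamma+M)\max_jI_j .$$

*Proof.* Fix $j$ with $p_j>0$, and let $Q$ be the distribution of the outcome $(z,y)$. For an event $\mathsf E$ determined by $(G,J)$, let $Q_{\mathsf E}$ be the conditional distribution. Data processing and the bound $D(\cdot\|\cdot)\ge d_H^2$ give
$$I_j\ge\Pr[\mathsf E]\,D(Q_{\mathsf E}\|Q)\ge\Pr[\mathsf E]\,d_H(Q_{\mathsf E},Q)^2.\tag{A3}$$

Let $\mathsf E_1$ be the event that $G$ obeys the constraint tested by the experiment. It has probability at least $1/\Gamma$. By property 1, $Q_{\mathsf E_1}(z,y)=\frac12P(y)$ for some distribution $P$. Let $\mathsf E_2$ be the event $J=j$, for which $Q_{\mathsf E_2}(z,y)=\frac12P_z(y)$. By the triangle inequality and property 2,
$$d_H(Q_{\mathsf E_1},Q_{\mathsf E_2})^2=\frac{d_H(P,P_0)^2+d_H(P,P_1)^2}{2}\ge\frac{d_H(P_0,P_1)^2}4\ge\frac{\Delta_q(\mathcal N_j,h)^2}{4n^2q^2}.$$

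On the other hand, Eq. (A3) gives
$$d_H(Q_{\mathsf E_1},Q_{\mathsf E_2})\le\sqrt{I_j}\,\big(\sqrt\Gamma+p_j^{-1/2}\big).$$
Hence $\Delta_q(\mathcal N_j,h)^2\le8n^2q^2I_j(\Gamma+1/p_j)$. Multiply by $p_j$ and sum over $j$. ∎

**Proof of Theorem 1.** The algorithm makes at most $q(T-1)\le K$ queries.

Imagine running its loop for all $T$ rounds. Let $I^{(s)}$ be the mutual information of the experiment chosen after $s$ rounds, given the outcomes so far. Each experiment is a function of the earlier outcomes. The chain rule therefore gives
$$\sum_{s=0}^{T-1}\mathbb E\,I^{(s)}=I(G,J\,;\text{all outcomes})\le\ln(M|\mathsf H|).$$
Apply Lemma 2 after $s$ rounds, and average over the outcomes and over $s$:
$$\mathbb E\big[\Delta_q(\mathcal N_J,h)^2\big]\le\frac{8n^2q^2(\Gamma+M)\ln(M|\mathsf H|)}T\le\varepsilon^2 .$$
Jensen's inequality completes the proof. ∎

**Proof of Theorem 2.** Consider the following zero-sum game. The learner chooses a distribution over $s\in\{0,\dots,T-1\}$ and, for each $s$, an $sq$-use experiment with outcomes in $\mathsf H$. The adversary chooses a prior whose networks have $Tq$ uses. The payoff is the probability that $\mathcal O_J$, run after the learner, rejects the announced order.

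Represent the learner by its experiments weighted by their probabilities, and the adversary by the operators $p(g,j)\mathcal N_{g,j}$. By Fact 1, both strategy sets are compact and convex, and the payoff is bilinear.

Against any fixed prior, Algorithm 1 is an allowed strategy. Given its outcomes and $J$, the observer rejects with probability at most $\alpha+\Delta_q(\mathcal N_J,h)$. By Theorem 1, the payoff is at most $\alpha+\varepsilon$. The minimax theorem yields one learner with payoff at most $\alpha+\varepsilon$ against all priors. These include the priors concentrated on one network and one index $j$. ∎

## Appendix B: Proof of Theorem 3

By Hoeffding's inequality and a union bound, with probability at least $1-\kappa$ all estimates are within $\varepsilon/(4n)$ of their true values. Assume that this is so.

We have $p_n(h)=p(h)$. We also have $p_0(h)=1/2$, since in that experiment every wire carrying $z$ is discarded. If the algorithm stops, then $p_j(h)-p_{j-1}(h)\le\varepsilon/n$ for all $j$. Hence $p(h)\le1/2+\varepsilon$.

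It remains to show that it stops. Let $g$ be a true order. Let $\ell(\beta)$ be the counter of block $\beta$, and let $a(\beta)$ be the number of blocks after $\beta$ in $g$. We claim that $\ell(\beta)\le a(\beta)$ always holds. It holds initially.

Suppose that the counter of $\beta$ is raised because of an input $A_j$. Then $p_j(h)>p_{j-1}(h)$. These two experiments differ only in runs with $k\le j$, and only in whether $A_j$ is replaced by a blank. In those runs the guess uses only $R$ and $S_k\subseteq S_j$. So $g$ cannot obey $(A_j,S_j)$.

Some output therefore precedes $A_j$ in $h$ and follows it in $g$. Blocks have a fixed internal order, so this output lies in another block $\beta'$. That block precedes $\beta$ in $h$ and follows it in $g$. Before the increment,
$$a(\beta)\ge a(\beta')+1\ge\ell(\beta')+1\ge\ell(\beta)+1,$$
which proves the claim.

The numbers $a(\beta)$ sum to $b(b-1)/2$. The algorithm therefore stops within $b(b-1)/2+1\le b^2$ rounds. ∎

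## Appendix C: Proofs of Propositions 2 and 3 and Theorems 4 and 5

When a learner queries a classical channel, its state is determined by the list of measured inputs and returned outputs, together with its own earlier measurement results. Runs with two classical channels can therefore be coupled, query by query, for as long as their responses can be coupled. We use this for all the lower bounds.

To *share* a bit $a$ on a nonempty set $S$ of qubit outputs means to output a uniformly random string on $S$ with parity $a$. A device can do this whenever it knows $S$ in time and learns $a$ before it releases the last output of $S$. All the earlier outputs of $S$ are fresh random bits.

**Proof of Proposition 2.** Divide the teeth into two groups of $2m$. Each group outputs two copies of an $m$-bit string. Let $f:\{0,1\}^m\to\{0,1\}$ be a uniformly random balanced function.

In the channel $\mathcal C_{f,1}$, the string of group 1 is uniform. The string $x$ of group 2 is uniform subject to $f(x)$ being the parity of the inputs of group 1. This is a comb with group 1 first. Define $\mathcal C_{f,2}$ by exchanging the groups.

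Suppose that the last input of an alternating order $h$ lies in group $i$. Only one output follows that input, so the other group's string $x$ can be read from outputs that precede it. On uniformly random inputs, $f(x)$ equals the parity of group $i$ with probability $1$ under $\mathcal C_{f,i}$. It does so with probability $1/2$ under every channel in $\mathsf{Comb}[h]$. The two Choi states are thus at distance at least $1$ in trace norm. A successful learner therefore identifies $i$.

Compare with the channel in which both strings are uniform. After $t$ queries without a repeated $x$, the next $x$ is a repeat with probability at most $t/2^{m-1}$ in either case. Otherwise, by symmetry, it is uniform among the unseen strings. The runs can thus be coupled except with probability $K^2/2^m$. For uniform $i$, the learner succeeds with probability at most $1/2+K^2/2^m$. ∎

**Proof of Proposition 3.** The channel $\mathcal C_{g,j}$ outputs uniform bits unless the control equals $j$. In that case it copies the input of its first tooth to the output of its second tooth, and the other output is uniform.

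Observer $\mathcal O_j$ sets the control to $j$ and feeds a fair bit to the announced second tooth. It rejects if the announced first tooth outputs that bit. It has level $1/2$. It rejects the wrong order with probability $1$ and the true order with probability $1/2$.

Draw $(g,j)$ uniformly, and couple with the channel whose outputs are always uniform. A learner with $K$ queries uses the control $j$ with probability at most $K/M$. It is therefore wrong with probability at least $1/2-K/M$, and rejected with probability at least $3/4-K/(2M)$. This is at most $5/8$ only if $K\ge M/4$. ∎

**Proof of Theorem 4.** We may assume $\Gamma>1$. Let $\mu$ attain the minimum in Definition 4. Call a constraint *rare* if $g\sim\mu$ obeys it with probability at most $1/\Gamma$. Every $h\in\mathsf H$ has a rare constraint $c(h)$ among its own. A rare constraint has a nonempty set of outputs.

The channel $\mathcal C_g$ reads a constraint $(A_i,S)$ from the control. If the constraint is rare and $g$ does not obey it, the channel shares the value of $A_i$ on $S$. All other outputs are uniform. This channel has order $g$, because the last output of $S$ then comes after $A_i$.

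Given $h$, the observer puts $c(h)=(A_i,S)$ in the control, a fair bit in $A_i$, and zeros elsewhere. It rejects if the parity of $S$ equals that bit. It has level $1/2$.

Let $\mathcal C_*$ be the channel that shares on every rare constraint. Run the learner on $\mathcal C_*$, and draw $g\sim\mu$ independently. Except with probability $(K+1)/\Gamma$, the order $g$ obeys neither a rare constraint that was queried nor the final constraint $c(h)$. In that case the run coincides with the run on $\mathcal C_g$, and the observer rejects with certainty. Averaging over $g$ gives the claim. ∎

**Proof of Theorem 5.** There are $3m$ *active* inputs and $m/2-1$ ignored inputs. There are $m$ *active* outputs and $5m/2-1$ constant outputs.

The active inputs form $m$ triples. The majorities of the triples encode a set $S$ of active outputs. Let $a$ be the parity of all $3m$ active inputs.

Fix a set $S^*$ of $m/2$ active outputs. The channel $\mathcal C_{S^*}$ shares $a$ on $S$ if $|S|\ge m/2$ and $S\ne S^*$. All other active outputs are uniform.

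This is a comb. Put the active inputs in the first $3m$ teeth, in a fixed order. Put the constant outputs and $S^*$ in the first $3m-1$ teeth, where the outputs in $S^*$ are fresh random bits. Whenever sharing occurs, $S$ contains an output outside $S^*$. That output is released after all active inputs have arrived, and can fix the parity.

Given an alternating order $h$, let $A_i$ be its last active input. Let $S(h)$ be the set of active outputs before $A_i$. At least $3m-1$ outputs precede $A_i$, so $|S(h)|\ge m/2$.

The observer encodes $S(h)$ with three equal bits in each triple, and then flips $A_i$ with probability $1/2$. This does not change the majorities. It rejects if the parity of $S(h)$ equals $a$. A network of order $h$ releases $S(h)$ before it sees the flip, so the level is $1/2$. On $\mathcal C_{S^*}$, the observer rejects with certainty unless $S(h)=S^*$.

Run the learner on the channel that shares whenever $|S|\ge m/2$, and draw $S^*$ uniformly and independently. The $K$ queried sets and $S(h)$ all differ from $S^*$, except with probability $(K+1)/\binom m{m/2}$. In that case the run coincides with the run on $\mathcal C_{S^*}$, and the observer rejects. ∎

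## Appendix D: Proof of Theorem 6

We first describe the network and the observer in terms of an abstract bit commitment. We then supply one commitment scheme for each part.

### 1. The network and the observer

Let $L$ be a power of two with $16m\le L<32m$, and write $[L]=\{1,\dots,L\}$. The first tooth receives a claimed order $\sigma$ of the $m$ middle teeth. For $k=1,\dots,m-1$:

* tooth $\sigma(k)$ outputs commitments to the $L$ entries of a table $v_k:[L]\to\{0,1\}$;
* tooth $\sigma(k+1)$ receives a challenge $y_k\in[L]$.

The last tooth receives $y'\in[L]^{m-1}$, and is asked to open the entries $v_k(y'_k)$. Unused inputs are ignored and unused outputs are zero.

The network with true order $\pi$ outputs only zeros if $\sigma$ is malformed or equals $\pi$. Otherwise, there is a least $k^*$ such that tooth $\sigma(k^*+1)$ precedes tooth $\sigma(k^*)$ in $\pi$. The network draws uniform bits $r_1,\dots,r_{m-1}$ with even parity, and sets
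$$v_k(x)=r_k\oplus\mathbf 1[\,k=k^*\text{ and }x=y_k\,].$$
It has order $\pi$, because $y_{k^*}$ arrives before $v_{k^*}$ is needed.

The last tooth opens the requested entries if $y'=y$, or if $y'_k\ne y_k$ for every $k$. Otherwise it opens nothing. The opened bits are uniform with odd parity in the first case, and uniform with even parity in the second. **Their distribution does not depend on $k^*$.**

The observer sends the announced order $\sigma$ and a uniform $y$. With probability $1/2$ it takes $y'=y$ and demands odd parity. Otherwise it takes an independent uniform $y'$ and demands even parity. It rejects $\sigma$ if all openings are valid and the parity is as demanded.

In both schemes below, honest openings are always valid. Every $\sigma\ne\pi$ is therefore rejected with probability at least $1-(m-1)/(2L)\ge31/32$.

**Lemma 3.** Suppose a device of order $\sigma$ determines the tables $v_k$ when it outputs the commitments. Then the entries $v_k(y'_k)$ have the demanded parity with probability at most $7/8$.

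*Proof.* Put
$$s_k=(-1)^{v_k(y_k)},\qquad u_k=\frac1L\sum_x(-1)^{v_k(x)},\qquad P=\prod_ks_k,\qquad U=\prod_ku_k .$$
The tables are fixed before $y'$ arrives. The probability in question is therefore
$$\frac12\cdot\frac{1-\mathbb EP}2+\frac12\cdot\frac{1+\mathbb EU}2=\frac12+\frac14\,\mathbb E[U-P].$$

Call $k$ a *miss* if $s_k\ne\operatorname{sgn}u_k$, with $\operatorname{sgn}0=1$. If there is no miss, then $U=P|U|$, so $U-P\le1$. In all cases $U-P\le1+|U|$. Let $U_k=|u_1\cdots u_k|$, with $U_0=1$. Since $|U|\le U_{k-1}$,
$$U-P\le1+\sum_kU_{k-1}\,\mathbf 1[k\text{ is a miss}].$$

In the order $\sigma$, the challenge $y_k$ arrives after $v_1,\dots,v_k$ are fixed. Given these tables, $k$ is a miss with probability $(1-|u_k|)/2$. Hence
$$\mathbb E[U-P]\le1+\frac12\sum_k\mathbb E[U_{k-1}-U_k]\le\frac32 .$$
This gives the bound $7/8$. ∎

To obtain level $29/32$, it suffices to assign a bit to each commitment so that an opening of a different bit is accepted with total probability at most $1/32$.

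### 2. Proof of part (a)

Let $\mathsf G:\{0,1\}^m\to\{0,1\}^{3m}$ be the pseudorandom generator. Following Naor [16], the observer also sends a uniform string $w\in\{0,1\}^{3m}$ to the first tooth. A commitment to a bit $v$ is $\mathsf G(e)\oplus v\,w$ for a fresh seed $e$. Its opening is $(v,e)$.

A string can be opened both ways only if $w=\mathsf G(e)\oplus\mathsf G(e')$ for some $e,e'$. This has probability at most $2^{-m}\le1/32$. Assign to each commitment the bit to which it can be opened, and assign $0$ if there is no unique such bit. By Lemma 3, the observer has level $29/32$. It makes one query, so this also holds for networks with memory.

Now consider a quantum polynomial-time learner with $K$ queries. In every commitment that is not opened, replace $\mathsf G(e)$ by a uniform string. A reduction that draws $\pi$ itself sees all inputs of a query at once, and so knows which commitments will be opened. By a hybrid argument over these polynomially many strings, the replacement changes the learner's success probability negligibly.

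After the replacement, unopened commitments are uniform for every $w$. The opened bits have a distribution independent of $k^*$. So the responses do not depend on $\pi$ until the learner sends $\sigma=\pi$. The learner therefore outputs $\pi$ with probability at most $(K+1)/m!$ plus a negligible term. ∎

### 3. Proof of part (b)

For each *handle* $u\in\{0,1\}^m$, the channel contains a fixed *lock*. It consists of a key $\kappa_u\in\{0,1\}^m$, a bit $t_u$, and two functions $f_{u,0},f_{u,1}:\{0,1\}^m\to\{0,1\}^m$ related by
$$f_{u,1}(x\oplus\kappa_u)=f_{u,0}(x)\oplus t_u\,x .\tag{D1}$$
The distribution over channels takes $\pi$ and all $\kappa_u,t_u,f_{u,0}$ uniform and independent.

The first tooth has a second mode. On input $(u,i,x)$ it returns $f_{u,i}(x)$, and the rest of the network outputs zeros. We call this a *look-up*.

A commitment to $v$ is $(u,v\oplus t_u)$ for a fresh uniform handle $u$. Its opening is $(\kappa_u,t_u)$. To *check* a claimed opening $(\kappa,t)$, the observer draws a uniform $x$. It makes two look-ups, with all other inputs zero, and tests Eq. (D1) with $(\kappa,t)$. It regards the opening as valid if $\lceil\log_{4/3}(32m)\rceil$ independent checks all pass. In total it makes $O(m\log m)$ queries.

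*Level.* Fix any memoryless $\mathcal D\in\mathsf{Comb}[\sigma]$. Its answers to look-ups are independent, with distributions that depend only on $(u,i,x)$.

We claim that, for a given $u$, two openings $(\kappa,0)$ and $(\kappa',1)$ cannot both pass a check with probability greater than $3/4$. Suppose they do. Sample one answer independently for every $(i,x)$, and call the resulting functions $f_0,f_1$. Let $\delta=\kappa\oplus\kappa'$, and let $x$ be uniform. Each of the equations
$$\begin{aligned}
f_1(x\oplus\kappa)&=f_0(x), & f_1(x\oplus\kappa')&=f_0(x\oplus\delta),\\
f_1(x\oplus\kappa')&=f_0(x)\oplus x, & f_1(x\oplus\kappa)&=f_0(x\oplus\delta)\oplus x\oplus\delta
\end{aligned}$$
is distributed as one of the two checks. Each thus holds with probability greater than $3/4$. So all four hold together with positive probability, and adding them gives $\delta=0$. The two equations on the left then hold together with probability greater than $1/2$. But they force $x=0$, which has probability $2^{-m}$. This proves the claim.

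Define $t(u)=1$ if some opening $(\kappa,1)$ passes a check with probability greater than $3/4$, and $t(u)=0$ otherwise. Assign the bit $v'\oplus t(u)$ to the commitment $(u,v')$. This bit is determined as soon as the commitment is output.

An opening with $t\ne t(u)$ passes each check with probability at most $3/4$. It is thus accepted with probability at most $1/(32m)$. There are $m-1$ openings, so Lemma 3 gives level $29/32$ with respect to memoryless networks.

*Concealment.* Consider a learner with $K$ queries. Call a run *bad* if one of the following occurs:

1. A freshly drawn handle equals a handle drawn or looked up earlier.
2. For a handle $u$ that has not been opened, both $(u,0,x)$ and $(u,1,x\oplus\kappa_u)$ are looked up, for some $x$.
3. The learner sends $\sigma=\pi$.

Sample the locks only as they are needed. Until the run turns bad, each new look-up at an unopened handle returns an independent uniform string, whatever $\kappa_u$ and $t_u$ are. The bit $t_u$ then affects nothing except the one commitment that uses $u$, so that commitment is uniform. The opened commitments and their locks depend only on the opened bits and on fresh randomness. The distribution of the opened bits does not depend on $k^*$.

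Until it turns bad, the run can therefore be coupled with an ideal run whose responses involve neither $\pi$ nor the keys of unopened handles. At most $KmL$ handles occur. In the ideal run, event 1 has probability at most $(KmL)^22^{-m}$, and event 2 has probability at most $K^22^{-m}$. The probability that the learner sends or outputs $\pi$ is at most $(K+1)/m!$.

Since $L<32m$, the learner outputs $\pi$ in the real run with probability at most $(K+1)/m!+O(K^2m^42^{-m})$. ∎
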